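\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mech}[2]{\begin{center}\fbox{\begin{minipage}{0.92\textwidth}\small\textsc{#1}\begin{enumerate}\itemsep0pt #2\end{enumerate}\end{minipage}}\end{center}}

\title{Optimal Budget Feasible Mechanisms\\ for Hiring with Heterogeneous Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A buyer with a hard budget hires workers who have private costs, and values a team by its best matching to her tasks. Jalaly and Tardos apply their mechanisms for submodular valuations to this problem. When values depend only on the task, their mechanisms also leave no hired worker idle. We ask how much the matching structure, together with the requirement that every hire gets a task, really costs the buyer compared with an additive market.

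In three settings it costs nothing. If values depend only on the task, or only on the worker, we give a $2$-approximation for markets of every size. The second case extends to all weighted matroids. If values depend on both, and more generally for gross substitutes valuations, we give an $\frac{e}{e-1}$-approximation for large markets. These randomized mechanisms run in polynomial time, are universally truthful, never exceed the budget, and never hire an idle worker. Each ratio matches the known lower bound for additive valuations. We also characterize the monotone submodular valuations for which the greedy bang-per-buck order is exact. Task-valued markets are among them.
\end{abstract}

\section{Introduction}
Budget feasible mechanism design, introduced by Singer \cite{S10}, is often motivated by crowdsourcing. When the buyer's value is additive, the best ratios of randomized mechanisms are known exactly: $2$ in general \cite{CGL11,GJLZ20} and $\frac{e}{e-1}$ in large markets \cite{AGN14}. A crowdsourcing market stops being additive as soon as two workers can do the same task.

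Jalaly and Tardos \cite[Section 5]{JT17} handle such markets by observing that the value of the best matching is submodular. This raises two issues. The guarantees are those of a general submodular valuation, and the mechanism may pay a worker for whom there is no task. They resolve the second issue when values depend only on the task, through a lemma showing that a greedily built team can always be fully assigned. This lemma suggests that the greedy order has more structure in these markets than their analysis uses. We identify that structure, and use it as the starting point for mechanisms with optimal ratios.

\paragraph{Our Model}
There is a set $A=[n]$ of workers (sellers), each with a private cost $c_i>0$. The buyer has a budget, normalized to $1$, and a public monotone submodular valuation $v$ with $v(\emptyset)=0$. The benchmark is $\opt=\max\{v(S):c(S)\le1\}$.

In a \emph{crowdsourcing market}, a bipartite graph joins workers to the tasks they can do. Edge $(i,t)$ has value $v_{it}\ge 0$, and $v(S)$ is the largest value of a matching that uses only workers of $S$. We distinguish three cases.
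\begin{itemize}\itemsep0pt
\item \emph{Task values}: $v_{it}$ depends only on $t$. This is the model of Goel, Nikzad and Singla \cite{GNS14}.
\item \emph{Worker values}: $v_{it}$ depends only on $i$. Then $v$ is a \emph{weighted matroid} valuation, meaning that $v(S)$ is the largest weight of an independent subset of $S$. This includes the knapsack problem with heterogeneous items of \cite{CGL11}.
\item \emph{Edge values}: $v_{it}$ is arbitrary. This is the general model of \cite{JT17}.
\end{itemize}
A set $W$ is \emph{lean} if removing any one member lowers its value. A mechanism is lean if it always hires a lean set. In a crowdsourcing market, every best matching of a lean set gives each member a task.

\paragraph{Our Contribution}
Table \ref{tab} lists the approximation ratios. All our mechanisms are lean, universally truthful, individually rational and budget feasible, and they run in polynomial time.

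\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & Task values & Worker values, matroids & Edge values, large markets\\
\hline
Previous work & $3.796$ \cite{HL26} & $3$ \cite{ABM16} & $2.58$, or $2$ with an exact oracle \cite{JT17}\\
\hline
This paper & $2$ & $2$ & $e/(e-1)\approx1.58$\\
\hline
Lower bound & $2$ \cite{CGL11} & $2$ \cite{CGL11} & $e/(e-1)$ \cite{AGN14}\\
\hline
\end{tabular}
\caption{\small Randomization is allowed. The first two columns assume nothing about market size. The earlier mechanisms in the last column may hire idle workers.}\label{tab}
\end{table}

\begin{itemize}
\item In Section \ref{sec:exact} we ask when the bang-per-buck order is \emph{exact}: for every rate $r>0$, one of its prefixes should maximize $v(S)-r\,c(S)$. This holds for all costs if and only if the multiset of marginal values of a set does not depend on the order in which its members are added. We call such valuations \emph{order-free}, and show that task values are order-free.
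\item In Section \ref{sec:two} we give a randomized $2$-approximation for order-free valuations and for weighted matroids. For task values, this is better in every market than the $2.58$ that \cite{GNS14,JT17} state for large markets.
\item In Section \ref{sec:large} we treat gross substitutes valuations, which include edge values. If no affordable worker is worth more than $\theta\cdot\opt$, we obtain expected value $(1-1/e-O(\theta^{1/3}))\,\opt$. A deterministic variant has ratio $2$ as $\theta\to0$. So in large markets the idle workers allowed in \cite{JT17} are not needed.
\end{itemize}
We do not determine the optimal ratio for edge values without the large market assumption.

\paragraph{Related Work}
For general monotone submodular valuations, the best polynomial time ratio that we know of is $3.796$, due to Han and Lu \cite{HL26}. In large markets, Anari, Goel and Nikzad \cite{AGN14} obtain $2$ in exponential time. Jalaly and Tardos \cite{JT17} obtain one plus the approximation ratio of an oracle for $\opt$. For weighted matroids, Leonardi et al.\ \cite{LMSZ17} give a deterministic $4$-approximation. Amanatidis, Birmpas and Markakis \cite{ABM16} give a randomized $3$-approximation, which also covers Singer's model in which the sellers are the edges of a graph. We do not treat that model.

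Section \ref{sec:two} builds on the optimal additive mechanism of Gravin, Jin, Lu and Zhang \cite{GJLZ20}. Our stopping rule and our random division of the budget between two groups are adapted from theirs. Two things are new there. For task values, we show that a selected worker cannot change the selection by lowering his bid, although he can change the marginal values of other workers. For matroids, we use a basis exchange to run the lottery on a most valuable team and a most profitable team at once.

Section \ref{sec:large} selects a demand set and then treats it as an additive market, an idea of Bei, Chen, Gravin and Lu \cite{BCGL12}. Learning a lottery over prices from a sample follows Rubinstein and Zhao \cite{RZ23}, and the extremal cost distribution in Lemma \ref{lem:lp} is that of \cite{AGN14}. Our contribution there is a truthful choice of the demand set under which the two stages together lose no more than the additive stage alone.

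\section{Preliminaries}
We write $S+i$ and $S-i$ for adding and removing a seller, $m_i(S)=v(S+i)-v(S)$ for the marginal value, and $\mu(S)=\max_{i\in S}v(i)$. A \emph{demand set at rate $r$} is a maximizer of $v(S)-r\,c(S)$. Every member of a demand set $S$ satisfies $rc_i\le m_i(S-i)$, so demand sets at positive rates are lean.

We use two consequences of submodularity. Subsets of lean sets are lean. Also, if $w_i$ are the marginal values along an ordering of a set $R$, then $w(R)=v(R)$, $w_i\ge m_i(R-i)$, and $v(W)\ge w(W)$ for all $W\subseteq R$.

Every mechanism first discards the sellers who bid more than $1$ or have $v(i)=0$, and stops if nobody is left. Let $M$ be the largest value of a remaining seller and $\theta=M/\opt$. \emph{Large markets} are those with $\theta\to0$. For running times, $v$ is rational and given by value queries, and uniform random reals are sampled and handled at unit cost.

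A mechanism is \emph{universally truthful} if it is truthful for every outcome of its coins. We require individual rationality and budget feasibility for every outcome as well. By Myerson's theorem \cite{M81}, an allocation rule under which a winner keeps winning when he lowers his bid is truthful and individually rational with \emph{threshold payments}, which pay each winner the supremum of his winning bids. We use this in the following form.

\begin{lemma}\label{lem:offer}
Suppose a rule assigns to every bid vector a set $W$ and prices $p_i\ge c_i$ for $i\in W$, with $\sum_{i\in W}p_i\le1$. Suppose also that a winner who lowers his bid remains a winner with the same price. Then the rule with threshold payments is truthful, individually rational and budget feasible.
\end{lemma}
\begin{proof}
Myerson's theorem applies. If $i\in W$ also wins with a bid $z>c_i$, then his price at $z$ equals $p_i$, so $z\le p_i$. Hence his threshold is at most $p_i$.
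\end{proof}

An additive valuation is a crowdsourcing market whose graph consists of disjoint edges. The following bounds therefore apply to all three of our cases.

\begin{theorem}[\cite{CGL11,AGN14}]\label{thm:lower}
For additive valuations, no universally truthful, individually rational and budget feasible mechanism has ratio below $2$. In large markets, none has ratio below $\frac e{e-1}$.
\end{theorem}
Requiring positive costs does not affect these bounds. The first uses two sellers with costs $t$ and $1-t$. For the second, adding $1/n^2$ to every bid changes $\opt$ only by a factor $1-O(\theta)$.

\section{When the Bang-per-Buck Order Is Exact}\label{sec:exact}
A \emph{bang-per-buck order} repeatedly appends a seller maximizing $m_i(S)/c_i$, where $S$ is the set chosen so far. The greedy mechanisms of \cite{JT17} all scan such an order. In this section costs are arbitrary positive numbers and the budget plays no role.

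We call $v$ \emph{order-free} if, for every set $X$ and all distinct $i,j\notin X$,
\begin{equation}\label{eq:free}
m_i(X+j)<m_i(X)\quad\Longrightarrow\quad m_i(X)=m_j(X).
\end{equation}
Note that $m_i(X)-m_i(X+j)=m_j(X)-m_j(X+i)$. So \eqref{eq:free} says that transposing two adjacent sellers in an ordering has one of two effects:
\begin{itemize}\itemsep0pt
\item[(T1)] each of them keeps his marginal value; or
\item[(T2)] they exchange marginal values, and the earlier position carries the strictly larger one.
\end{itemize}
It follows that the multiset $\mathcal M(S)$ of marginal values along an ordering of $S$ does not depend on the ordering. Conversely, this independence gives $\{m_i(X),m_j(X+i)\}=\{m_j(X),m_i(X+j)\}$, which implies \eqref{eq:free}. Observe that $\mathcal M(S)\subseteq\mathcal M(S')$ for $S\subseteq S'$, and that $\max\mathcal M(S)=\mu(S)$.

Additive functions, matroid rank functions and concave functions of $|S|$ are order-free. One task and two workers of values $1$ and $2$ give a valuation that is not.

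\begin{lemma}\label{lem:task}
A crowdsourcing market with task values is order-free.
\end{lemma}
\begin{proof}
Let $\nu_s(S)$ be the size of a largest matching between $S$ and the tasks of value greater than $s$. The sets of tasks that can be matched into $S$ form a matroid, so the greedy algorithm on tasks gives $v(S)=\int_0^\infty\nu_s(S)\,ds$.

Take the worker-by-task matrix with a distinct indeterminate for each edge and zeros elsewhere. Then $\nu_s(S)$ is the rank of the submatrix with rows $S$ and with the columns of value greater than $s$. A row outside the span of some other rows remains outside it when columns are added. Hence $\nu_s(X+i)-\nu_s(X)\in\{0,1\}$ is non-increasing in $s$. It is right-continuous and has integral $m_i(X)$, so it equals $1$ exactly when $s<m_i(X)$. Thus every ordering of $S$ has exactly $\nu_s(S)$ marginal values greater than $s$.
\end{proof}

For an order-free valuation, the marginal values that greedy will see can be read off from the order of the costs alone. Let $\prec$ order the sellers by increasing cost, with ties broken by index, and define
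\[
a_i=m_i(\{j:j\prec i\}),\qquad \rho_i=a_i/c_i .
\]
The \emph{ratio list} sorts the sellers by decreasing $\rho_i$, with ties broken by $\prec$. We write $P_k$ for the set of its first $k$ members, and $a_{(k)},\rho_{(k)}$ for the numbers attached to its $k$-th member. Past the end of the list, $\rho_{(k)}=0$.

\begin{lemma}\label{lem:demand}
If $v$ is order-free, then the marginal values along the ratio list are $a_{(1)},a_{(2)},\dots$. Moreover, $P_k$ is a demand set at every rate $r\in[\rho_{(k+1)},\rho_{(k)}]$, where $\rho_{(0)}=\infty$.
\end{lemma}
\begin{proof}
Start from the order $\prec$ and repeatedly transpose an adjacent pair $j,i$ in which $j$ comes first and $\rho_j<\rho_i$. This ends at the ratio list. Each such pair is still in its original relative order, so $c_j\le c_i$ and hence $a_j<a_i$. This excludes (T2). By induction, every seller keeps his marginal value $a_i$ throughout.

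For the second claim, let $N_s(S)$ count the members of $\mathcal M(S)$ that exceed $s$, so that $v(S)=\int_0^\infty N_s(S)\,ds$. The set $L_s=\{i:rc_i\le s\}$ is an initial segment of $\prec$. Therefore
\[
N_s(S)\le N_s(S\cap L_s)+|S\setminus L_s|\le N_s(L_s)+|S\setminus L_s|
=\big|\{i:rc_i\le s<a_i\}\big|+\big|\{i\in S:s<rc_i\}\big|.
\]
Integrating over $s$ gives $v(S)-r\,c(S)\le\sum_i(a_i-rc_i)^+$ for every $S$. By the first claim, $P_k$ attains this bound when $\rho_{(k+1)}\le r\le\rho_{(k)}$.
\end{proof}

\begin{theorem}\label{thm:char}
A monotone submodular valuation is order-free if and only if, for every positive cost vector, there is a bang-per-buck order that has a demand set among its prefixes at every rate $r>0$.
\end{theorem}
\begin{proof}
Let $v$ be order-free. By Lemma \ref{lem:demand}, $P_{k-1}$ is a demand set at rate $\rho_{(k)}$. So $m_j(P_{k-1})/c_j\le\rho_{(k)}$ for all $j\notin P_{k-1}$, with equality for the $k$-th member. Hence the ratio list is a bang-per-buck order, and it has the required prefixes.

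Now suppose \eqref{eq:free} fails for $X,i,j$. Write $m_i,m_j$ for the marginal values at $X$, and let $\sigma=m_i-m_i(X+j)>0$. By symmetry we may assume $m_i>m_j$, and we have $m_j\ge\sigma$. Choose $t\in(0,1)$ and $\delta>0$ with $tm_j<\sigma$ and $(t-\delta)m_i>tm_j$. Set $r=1-t$, $c_j=m_j$ and $c_i=(1+\delta)m_i$.

Adding $j$ to $X$ raises $v-rc$ by $tm_j$. Adding $i$ raises it by some $g\ge(t-\delta)m_i>tm_j$. Adding both raises it by $g+tm_j-\sigma<g$. Give the members of $X$ sufficiently small costs and all other sellers sufficiently large ones. Then every demand set at rate $r$ contains $i$ and not $j$. But every bang-per-buck order takes members of $X$ until it reaches value $v(X)$, and then takes $j$ before $i$.
\end{proof}

A seller who lowers his bid may take marginal value away from others. The next lemma shows that this only permutes values within a prefix that already contains him.

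\begin{lemma}\label{lem:stable}
Let $v$ be order-free, and suppose $i\in P_k$ lowers his bid. Then $P_l$ is unchanged for all $l\ge k$, $\rho_{(l)}$ is unchanged for all $l>k$, and $\rho_{(k)}$ does not decrease.
\end{lemma}
\begin{proof}
Lower $c_i$ continuously, and let $i$ pass other sellers in $\prec$ one at a time, each at a moment when their costs are equal. Between passes no $a_j$ changes, and $\rho_i$ can only grow. So $i$ can only move forward in the ratio list.

Suppose $i$ passes $j$. In case (T1), no ratio changes, and the only possible effect is that $i$ now wins a tie against $j$. In case (T2), we had $a_j>a_i$ and $c_j=c_i$, so $j$ was ahead of $i$ in the ratio list and $j\in P_k$. The two sellers exchange both their ratios and their positions in $\prec$, so they simply exchange places in the ratio list. Every step thus preserves the set $P_k$ and the rest of the list, and does not lower the smallest ratio in $P_k$.
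\end{proof}

\section{A $2$-Approximation for Task Values and Worker Values}\label{sec:two}
In this section $v$ is either order-free or a weighted matroid valuation. In the first case we use the ratio list of Section \ref{sec:exact}. In the second we build the list in the same way from $a_i=v(i)$. The conclusion of Lemma \ref{lem:stable} is then immediate, since a bid affects only its owner's ratio. In both cases,
\begin{equation}\label{eq:list}
\mu(P_k)=\max_{l\le k}a_{(l)}\qquad\text{and}\qquad v(P_{k+1})\le v(P_k)+a_{(k+1)}.
\end{equation}
The mechanism selects a prefix that may be slightly too expensive, and then lowers prices at random to fit the budget.

\subsection{The Selection Stage}
\mech{Select}{
\item For each $l\ge1$ let $\tau_l=\max\{\mu(P_l),\ v(P_l)-\mu(P_l)\}$.
\item Let $k$ be the largest index with $\rho_{(k)}\ge\tau_k$.
\item Return $R=P_k$ and $r=\max\{\tau_k,\rho_{(k+1)}\}$.
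}
All remaining bids are at most $1$, so $\rho_{(l)}\ge a_{(l)}$ for every $l$. In particular $\rho_{(1)}\ge a_{(1)}=\tau_1>0$, so $k$ exists and $r>0$.

\begin{lemma}\label{lem:select}
We have $\rho_{(k+1)}\le r\le\rho_{(k)}$ and $\tau_k\le r\le v(R)$. If a member of $R$ lowers his bid, then $R$ and $r$ do not change.
\end{lemma}
\begin{proof}
Among the inequalities, only $\rho_{(k+1)}\le v(R)$ needs an argument, and only if the list continues past $k$. By the choice of $k$ and by \eqref{eq:list},
\[
a_{(k+1)}\le\rho_{(k+1)}<\tau_{k+1}\le\max\{a_{(k+1)},v(R)\}.
\]
So the maximum on the right is $v(R)$, as needed. For the last claim, Lemma \ref{lem:stable} shows that index $k$ still passes the test, that all larger indices still fail, and that $P_k$, $\tau_k$ and $\rho_{(k+1)}$ are unchanged.
\end{proof}

We now put weights $w$ and a matroid on $R$. Let $i^*$ be the member of $R$ with the largest individual value, with ties broken by index. For a weighted matroid valuation, keep its weights and restrict its matroid to $R$. For an order-free valuation, list $i^*$ first and the rest of $R$ by index, let $w$ be the marginal values along this list, and call every subset of $R$ independent. These objects depend on the bids only through $R$.

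In both cases every independent set $W$ is lean and has $v(W)\ge w(W)$, and
\begin{equation}\label{eq:cap}
c_i\le w_i/r\qquad\text{for all } i\in R .
\end{equation}
For matroids, \eqref{eq:cap} follows from $r\le\rho_{(k)}$. For order-free valuations, all three facts follow from the preliminaries, because $R$ is a demand set at rate $r$ by Lemma \ref{lem:demand}.

We need two bases, both found by the greedy algorithm with ties broken by index. The basis $S$ maximizes $w(S)$. It contains $i^*$ and has weight $v(R)$. The basis $D$ maximizes $w(D)-r\,c(D)$. For order-free valuations, $S=D=R$.

\begin{lemma}\label{lem:dual}
$\opt\le r+\sum_{i\in D}(w_i-rc_i)$.
\end{lemma}
\begin{proof}
An optimal set $O$ satisfies $v(O)\le r+v(O)-r\,c(O)$. In the order-free case, $D=R$ is a demand set and we are done. In the matroid case we may take $O$ independent. Its members outside $R$ have $v(i)-rc_i\le0$, because $r\ge\rho_{(k+1)}$. The set $O\cap R$ extends to a basis of $R$, and by \eqref{eq:cap} the added terms are non-negative.
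\end{proof}

\subsection{The Pricing Stage}
If $S=\{i^*\}$, then $r=v(R)=w_{i^*}$ by Lemma \ref{lem:select}. We hire $i^*$ at price $1$, and Lemma \ref{lem:dual} gives $\opt\le2w_{i^*}$. From now on assume $|S|\ge2$.

Split $S$ into $S_1=\{i^*\}$ and $S_2=S-i^*$, and let $y_j=w(S_j)/r>0$. This is the cost of group $j$ at the \emph{full prices} $w_i/r$, which everyone in $R$ accepts by \eqref{eq:cap}. Lemma \ref{lem:select} gives $y_1,y_2\le1\le y_1+y_2$. So the excess $d=y_1+y_2-1$ lies in $[0,y]$, where $y=\min\{y_1,y_2\}$.

We split $D$ so that its parts can stand in for those of $S$. There is $o\in D$ such that $S-i^*+o$ and $D-o+i^*$ are both bases. If $i^*\in D$ we take $o=i^*$, and otherwise this is the symmetric exchange property of matroids \cite{B69}. Take the first such $o$ by index, and let $D_1=\{o\}$ and $D_2=D-o$. For $j=1,2$, the sets $D_j$ and $S_{3-j}$ are disjoint and their union is a basis. Since $S$ has maximum weight, $w(D_j)\le w(S_j)$.

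Let $\pi_0=d/(2y)$. Set $\pi_j=\frac12$ for the group with the larger $y_j$ (group $1$ in a tie), and $\pi_j=\frac12-\pi_0$ for the other group. Then
\begin{equation}\label{eq:half}
\pi_1y_1+\pi_2y_2=\tfrac12(y_1+y_2)-\pi_0y=\tfrac12 .
\end{equation}

\mech{Random-Exchange}{
\item Run \textsc{Select}, and draw a branch $b\in\{0,1,2\}$ with probabilities $\pi_0,\pi_1,\pi_2$.
\item If $b\ne0$, set $d_b=0$ and $d_{3-b}=d$. If $b=0$, draw $d_1$ uniformly from $[0,d]$ and set $d_2=d-d_1$. Let $u_j=1-d_j/y_j$ for $j=1,2$.
\item If $b\neq0$, hire $S_b$ at full prices. Offer every other $i\in R$ the price $u_{3-b}\,w_i/r$. Among those who accept, hire a maximum weight set $X$ such that $S_b\cup X$ is independent, found greedily with ties broken by index.
\item If $b=0$, offer each $i\in D_j$ the price $u_jw_i/r$, for $j=1,2$, and hire all who accept.
}
Here a seller accepts a price if it is at least his bid.

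\begin{lemma}\label{lem:truth}
\textsc{Random-Exchange} is lean, universally truthful, individually rational and budget feasible.
\end{lemma}
\begin{proof}
The hired set is independent, and so it is lean. We have $u_1y_1+u_2y_2=1$. In step 3, $u_b=1$ and $w(X)\le w(S_{3-b})$, because $S$ has maximum weight. In step 4, $w(D_j)\le w(S_j)$. In either case the prices of the winners add up to at most $1$.

Fix in advance two uniform numbers from which $b$ and $d_1$ are generated, and let a winner lower his bid. By Lemma \ref{lem:select}, $R$ and $r$ are unchanged, and hence so are $w,S,b,u_1,u_2$. This also settles the case $|S|=1$. In step 3 the same sellers accept, so the outcome is the same. In step 4 the winner belongs to $D$. Raising the weight of a member of the greedy basis does not change that basis, so $D_1$, $D_2$ and the outcome are the same. Lemma \ref{lem:offer} applies.
\end{proof}

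\begin{lemma}\label{lem:value}
The set $W$ hired by \textsc{Random-Exchange} satisfies $\E[v(W)]\ge\opt/2$.
\end{lemma}
\begin{proof}
Let $x_i=rc_i/w_i\le1$. In a branch $b\ne0$, the accepting members of $D_{3-b}$ form a candidate for $X$. In branch $0$, all accepting members of $D$ are hired. Therefore
\[
\E[w(W)]\ \ge\ \sum_{j=1,2}\pi_jw(S_j)+\sum_{j=1,2}\ \sum_{i\in D_j}w_i\Pr[\,b\ne j\text{ and }u_j\ge x_i\,].
\]
The first sum is $r/2$ by \eqref{eq:half}. The event $u_j\ge x_i$ is the event $d_j\le(1-x_i)y_j$. If $(1-x_i)y_j\ge d$, it always occurs, and the probability above is $1-\pi_j\ge\frac12$. Otherwise branch $0$ alone contributes
\[
\pi_0\cdot\frac{(1-x_i)y_j}{d}=\frac{(1-x_i)y_j}{2y}\ge\frac{1-x_i}2 .
\]
In both cases the probability is at least $(1-x_i)/2$. Hence
\[
\E[v(W)]\ge\E[w(W)]\ge\frac r2+\frac12\sum_{i\in D}(w_i-rc_i),
\]
and Lemma \ref{lem:dual} completes the proof.
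\end{proof}

Together with Lemma \ref{lem:task} and Theorem \ref{thm:lower}, these lemmas give the main result of the section.

\begin{theorem}\label{thm:two}
For order-free valuations and for weighted matroid valuations, \textsc{Random-Exchange} is a polynomial time, lean, universally truthful, individually rational and budget feasible $2$-approximation. In particular, the optimal ratio of universally truthful, individually rational and budget feasible mechanisms is exactly $2$ for crowdsourcing markets with task values, and for those with worker values.
\end{theorem}

The threshold payment of a winner is the smaller of his price and the supremum of the bids that keep him in $R$ (and in $D$, if $b=0$). These memberships are decided by comparing his bid with rational numbers of polynomial bit length, so the supremum can be found exactly by binary search.

\section{An $\frac e{e-1}$-Approximation for Edge Values in Large Markets}\label{sec:large}
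With edge values, a cheap worker may be replaced by a better one as the rate falls, so demand sets are no longer prefixes of one list. However, once ties are broken they change by one addition or one replacement at a time. In a large market we can afford to give up the workers involved in one such change.

A valuation is \emph{gross substitutes} if for all $X,Y$ and $i\in X\setminus Y$ there is $J\subseteq Y\setminus X$ with $|J|\le1$ and
\begin{equation}\label{eq:gs}
v(X)+v(Y)\le v\big((X-i)\cup J\big)+v\big((Y+i)\setminus J\big).
\end{equation}
This is equivalent to the usual definition \cite{FY03}. Such valuations are submodular, they include all crowdsourcing markets with edge values, and a demand set for any prices can be found in polynomial time with value queries; see \cite{PL17}.

\subsection{The Selection Stage}
Scale $v$ to be integer valued and let $Q=v(A)+2$. Here $A$ and $n$ refer to the market before any seller is discarded. To break ties, replace each bid by
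\[
\hat c_i=\big(\lceil n^2c_i\rceil+Q^{-i}\big)/n^2\ \in\ (c_i,\ c_i+2/n^2).
\]
Let $\mathcal D(r)$ be the family of demand sets of the remaining sellers for costs $\hat c$ and rate $r$.

\begin{lemma}\label{lem:generic}
For $r>0$, the family $\mathcal D(r)$ has at most two members. If it has two, then each contains at most one seller who is not in the other.
\end{lemma}
\begin{proof}
First, $\sum_iz_i\hat c_i\ne0$ for every nonzero integer vector $z$ with all $|z_i|\le v(A)$. Indeed, $\sum_iz_iQ^{-i}$ has absolute value below $1$, and it is nonzero because its first nonzero term outweighs the rest. So it is not an integer.

Thus distinct demand sets have distinct costs, and hence distinct values. Suppose $X_1,X_2,X_3\in\mathcal D(r)$ are distinct, with values $v_1,v_2,v_3$. Their points $(\hat c(X_l),v_l)$ are collinear, so the vector
\[
z=(v_2-v_3)\mathbf 1_{X_1}+(v_3-v_1)\mathbf 1_{X_2}+(v_1-v_2)\mathbf 1_{X_3}
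\]
has $\sum_iz_i\hat c_i=0$. Its entries are at most $v(A)$ in absolute value. It is nonzero at any seller who lies in exactly one or two of the sets. This is a contradiction.

Finally, let $\mathcal D(r)=\{X,Y\}$ and $i\in X\setminus Y$. The two sides of \eqref{eq:gs} have the same total cost, so both sets on the right are demand sets. Hence $(X-i)\cup J=Y$, and $X\setminus Y=\{i\}$. The same holds with $X$ and $Y$ exchanged.
\end{proof}

If $r<r'$, then every set in $\mathcal D(r)$ has at least the cost and at least the value of every set in $\mathcal D(r')$, as one sees by comparing their optimality conditions. So the value of demand is a non-increasing step function of $r$. It is positive near $0$, and both one-sided values are attained at each jump. It therefore crosses the line $\gamma r$ exactly once, and the following rule is well defined for a parameter $\gamma\in[1,3]$.

\mech{Common-Demand$(\gamma)$}{
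\item Find the unique $r>0$ with $\min_{S\in\mathcal D(r)}v(S)\le\gamma r\le\max_{S\in\mathcal D(r)}v(S)$.
\item Return $r$ and $K=\bigcap_{S\in\mathcal D(r)}S$.
}

\begin{lemma}\label{lem:core}
Let $V=v(K)$ and $\kappa=c(K)$. Then $V\le\gamma r$, every $i\in K$ has $c_i\le m_i(K-i)/r$, and
\[
\opt\le V\Big(1+\frac{1-\kappa}{\gamma}\Big)+6M .
\]
If a member of $K$ lowers his bid, then $K$ and $r$ do not change.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:generic}, each demand set consists of $K$ and at most one more seller. So $V\le\gamma r\le V+M$. For $i\in K$ and a demand set $S$, we have $rc_i\le r\hat c_i\le m_i(S-i)\le m_i(K-i)$. An optimal set $O$ has $\hat c(O)\le1+2/n$, so
\[
\opt\le v(S)-r\hat c(S)+r\hat c(O)\le V+M-\frac{V\kappa}\gamma+\frac{V+M}{\gamma}\Big(1+\frac2n\Big).
\]
Since $V+M\le2nM$ and $\gamma\ge1$, this gives the stated bound.

If $i\in K$ lowers his bid, then $\hat c_i$ does not increase. All sets containing $i$ gain the same amount, and the other sets gain nothing. So $\mathcal D(r)$ is unchanged, $r$ still satisfies step 1, and $K$ is the same.
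\end{proof}

In particular $K$ is lean and $\kappa\le V/r\le\gamma$. For $\gamma=1$ the prices $m_i(K-i)/r$ add up to at most $1$, and Lemma \ref{lem:offer} gives a deterministic mechanism.

\begin{corollary}
For gross substitutes valuations, hiring the output of \textsc{Common-Demand}$(1)$ is deterministic, lean, truthful, individually rational and budget feasible. It obtains value at least $(\frac12-3\theta)\,\opt$.
\end{corollary}

\subsection{The Pricing Stage}
To do better, we select more than the budget can pay for. Let $\gamma^*=\frac{e-1}{e-2}\approx2.39$, and let $\gamma\in[1,3]$ be a rational number within $1/n$ of $\gamma^*$.

If $K=\emptyset$ we hire nobody. Otherwise list $K$ by index, and let the \emph{share} $s_i>0$ be the marginal value of $i$ along this list divided by $V$. The shares sum to $1$, and $v(W)\ge V s(W)$ for $W\subseteq K$. By Lemma \ref{lem:core}, the cost per share $x_i=c_i/s_i$ is at most $\gamma$.

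Let $F(p)=\sum_{i\in K:\,x_i\le p}s_i$. Offering $p$ per unit of share buys a share $F(p)$ for a payment of $pF(p)$. For any such step function $G$, define
\[
L(G)=\max\big\{\E_{p\sim\nu}[G(p)]\ :\ \nu\text{ is a distribution on }[0,\gamma],\ \ \E_{p\sim\nu}[p\,G(p)]\le1\big\}.
\]
This is a finite linear program, since it suffices to use $p=0$ and the jumps of $G$.

\begin{lemma}\label{lem:lp}
$\displaystyle L(F)\ge\frac{1-e^{-\kappa}}\kappa\ge\Big(1-\frac1e\Big)\Big(1+\frac{1-\kappa}{\gamma^*}\Big)$.
\end{lemma}
\begin{proof}
By duality, $L(F)=\lambda+q$ for some $\lambda\ge0$, where $q=\max_{p\ge0}F(p)(1-\lambda p)\in[0,1]$. We may include prices above $\gamma$ in this maximum because $F(\gamma)=1$. If $\lambda=0$, then $L(F)=1$. Otherwise
\[
\kappa=\int_0^\infty(1-F(p))\,dp\ \ge\int_0^{(1-q)/\lambda}\Big(1-\frac q{1-\lambda p}\Big)dp=\frac{1-q+q\ln q}\lambda .
\]
So $L(F)\ge q+(1-q+q\ln q)/\kappa$. The right side is minimized at $q=e^{-\kappa}$, which gives the first inequality. The function $(1-e^{-\kappa})/\kappa=\int_0^1e^{-\kappa t}dt$ is convex, and the last expression in the lemma is its tangent at $\kappa=1$.
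\end{proof}

This explains the choice of $\gamma^*$. The tangent is exactly $1-1/e$ times the factor that bounds $\opt/V$ in Lemma \ref{lem:core}, whatever the cost $\kappa$ of the selected set. It remains to find the prices truthfully and to respect the budget on every outcome. Let $\delta=\max_is_i$ and $\varepsilon=\delta^{1/3}$.

\mech{Random-Large}{
\item Run \textsc{Common-Demand}$(\gamma)$. Put each $i\in K$ in a sample $T$ independently with probability $\varepsilon$.
\item Let $\hat F(p)=\frac1\varepsilon\sum_{i\in T:\,x_i\le p}s_i$. Choose $\nu$ attaining $L(\hat F)$, by a fixed rule.
\item For each $i\in K\setminus T$, draw $p_i\sim\nu$ independently and offer the price $p_is_i$.
\item Sort those who accept by increasing $p_i$, with ties broken by index. Hire the longest prefix whose prices add up to at most $1$.
}

\begin{theorem}\label{thm:large}
For monotone gross substitutes valuations, and so for crowdsourcing markets with edge values, \textsc{Random-Large} is a polynomial time, lean, universally truthful, individually rational and budget feasible mechanism. Its expected value is at least $(1-1/e-O(\theta^{1/3}))\,\opt$. Its ratio $\frac e{e-1}$ in large markets is optimal among universally truthful, individually rational and budget feasible mechanisms.
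\end{theorem}
\begin{proof}
The hired set $W$ is a subset of $K$, so it is lean. Fix two uniform numbers per seller in advance, one for step 1 and one for step 3. A winner is not in $T$. If he lowers his bid, then $K$, the shares, $T$, $\nu$, the offers and the acceptances all stay the same. Lemma \ref{lem:offer} applies.

If $K=\emptyset$, then $\theta\ge1/6$ by Lemma \ref{lem:core} and the value bound is trivial. Otherwise let $\Delta=\sup_p|\hat F(p)-F(p)|$. When the sellers are sorted by $x_i$, the values of $\hat F-F$ are partial sums of independent centered variables with total variance at most $\sum_is_i^2/\varepsilon\le\delta/\varepsilon=\varepsilon^2$. Doob's $L^2$ inequality gives $\E[\Delta]\le2\varepsilon$.

A distribution attaining $L(F)$ spends at most $1+\gamma\Delta$ under $\hat F$. Using it with probability $1/(1+\gamma\Delta)$, and price $0$ otherwise, shows that $L(\hat F)\ge L(F)-(1+\gamma)\Delta$.

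Condition on $T$. Let $Y\le1$ be the total share of the accepting sellers, and let $Z$ be their total price. The sellers outside $T$ have the step function $F-\varepsilon\hat F$, so
\[
\E[Y\mid T]\ge L(\hat F)-\Delta-s(T),\qquad \E[Z\mid T]\le1+\gamma\Delta,\qquad \operatorname{Var}[Z\mid T]\le\gamma^2\delta .
\]
In particular, $\E[(Z-1)^+\mid T]\le\gamma\Delta+\gamma\sqrt\delta$.

If $Z\le1$, all accepting sellers are hired. If $Z>1$, then $W$ together with the next accepting seller has total price above $1$. These sellers have the lowest prices per share, so their total share is at least $Y/Z\ge Y-(Z-1)$. In both cases $s(W)\ge Y-(Z-1)^+-\delta$. Taking expectations and using $\E[s(T)]=\varepsilon$, we get $\E[s(W)]\ge L(F)-O(\varepsilon)$.

Now apply Lemmas \ref{lem:lp} and \ref{lem:core}. Replacing $\gamma^*$ by $\gamma$ costs $O(V/n)=O(M)$, so
\[
\E[v(W)]\ge(1-1/e)\,\opt-O(M+\varepsilon V).
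\]
Since $\kappa\le3$ and each cost is at most $1$, the set $K$ splits into at most seven affordable sets. Hence $V\le7\,\opt$. As $\delta\le M/V$, we have $\varepsilon V\le M^{1/3}V^{2/3}=O(\theta^{1/3})\,\opt$, which proves the bound. Optimality follows from Theorem \ref{thm:lower}.

For the running time, note that $r$ is either $v(S)/\gamma$ or a breakpoint $\frac{v(S)-v(S')}{\hat c(S)-\hat c(S')}$, so it is a rational number of polynomial bit length. One demand computation at a trial rate tells on which side $r$ lies, so binary search finds it exactly. A seller is in $K$ exactly when deleting him lowers $\max_S\,(v(S)-r\hat c(S))$.
\end{proof}

The selection stage reads a bid only after rounding it up to a multiple of $1/n^2$. For both mechanisms of this section, the threshold payment of a winner is therefore the smaller of his price and the largest such multiple that keeps him in $K$.

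\end{document}
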